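# On the Minimax Regret of Time-Varying Kernel Bandits under RKHS-Norm Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizing a drifting function from noisy evaluations is a basic problem in sequential learning. We consider kernel bandits whose reward function has total variation at most $V$ in the norm of the reproducing kernel Hilbert space. For Matérn kernels, the known upper and lower bounds on the dynamic regret differ by a power of the horizon $T$, and Cai and Scarlett asked whether the upper bound can be substantially improved. We close this gap. For every smoothness $\nu$, dimension $d$ and known budget $1\le V\le T$, the minimax regret is $T^{1-\beta}V^{\beta}$ up to logarithmic factors, where $\beta=\min\{1/3,\ \nu/(2\nu+d)\}$. The proof separates the error of kernel regression into a drift term and a noise term. The drift term is learned from detected prediction errors, and the noise term is bounded directly as a weighted sum.

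## 1. Introduction

In kernel bandits, a learner maximizes an unknown function from a reproducing kernel Hilbert space (RKHS) by choosing where to evaluate it (Srinivas et al., 2010). In many applications the function changes during operation. A natural model bounds its total change in the RKHS norm, the same norm that limits its complexity. This model is used in Bayesian optimization (Zhou & Shroff, 2021; Deng et al., 2022) and in learning-based control (Iten et al., 2026).

The optimal regret in this model has remained unknown for Matérn kernels. To our knowledge, the best upper bound is
$$\tilde O\big(T^{\frac{2\nu+d}{3\nu+d}}\,V^{\frac{\nu}{3\nu+d}}\big),$$
due to Iwazaki & Takeno (2025). It uses only the variation in the supremum norm, for which it is optimal. Cai & Scarlett (2025) proved polynomially smaller lower bounds for variation in the RKHS norm and left the gap as an open question.

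A change of a given height costs more RKHS norm the narrower it is. A learner should therefore remember fine details longer than coarse ones. Two difficulties arise: i) evaluations are affordable only near the current maximizers, which move at the fastest time scale, and ii) the drift may come in bursts, which contaminate the data that the learner remembers.

**Contributions.** We give an explicit policy whose regret matches the lower bounds up to logarithmic factors, for all $\nu$ and $d$. Our starting point is the approach of Teutsch et al. (2026) to regression of a fixed function on deterministic inputs. They split the error into a term caused by the unknown function and a term caused by the noise, and concentrate the latter without the Cauchy–Schwarz inequality. Under drift, the first term is a known linear functional of the unknown increments. We show that it can be corrected with few updates. These updates are the only way in which the noise influences the regression weights, so the direct noise bound survives adaptive sampling.

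**Outline.** Section 2 states the problem and Section 3 presents the results. Section 4 discusses related work, Section 5 compares exponents, and Section 6 concludes. Appendix A contains the full proofs.

**Notation.** We write $\mathbb N_a=\{1,\dots,a\}$ and $\Lambda=\log_2(2T)$. The RKHS of a kernel $k$ is $\mathcal H$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We identify a finitely supported signed measure $\mu=\sum_x a_x\delta_x$ with $\sum_x a_xk(\cdot,x)\in\mathcal H$. Thus $\langle\mu,f\rangle=\sum_xa_xf(x)$, and we set $|\mu|_1=\sum_x|a_x|$. A variable $X$ is sub-Gaussian with proxy $s^2$ if $\mathbb E e^{\lambda X}\le e^{\lambda^2s^2/2}$ for all $\lambda\in\mathbb R$. Constants $c,C>0$ depend only on $k$, $d$, $B$, $\sigma_e$ and the parameters of Assumption 2.2.

## 2. Problem Setup

Let $\mathcal X=[0,1]^d$, and let $k$ be a known continuous kernel with $k(x,x)\le1$. In round $t\in\mathbb N_T$ the learner chooses $x_t\in\mathcal X$ and observes
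$$y_t=f_t(x_t)+e_t .$$
The noise variables $e_t$ are independent and sub-Gaussian with known proxy $\sigma_e^2$.

**Assumption 2.1.** The functions $f_1,\dots,f_T\in\mathcal H$ are fixed in advance. For known $B>0$ and $V\in[1,T]$,
$$\max_t\|f_t\|\le B,\qquad \sum_{t=2}^T\|f_t-f_{t-1}\|\le V .$$

Performance is measured by the dynamic regret
$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X}f_t(x)-f_t(x_t)\Big).$$

### 2.1. Class of Kernels

For $j\ge0$, partition $\mathcal X$ into $2^{jd}$ dyadic cubes of side $2^{-j}$, called cubes of level $j$. Boundaries are assigned so that the partitions are nested.

**Assumption 2.2.** There are $\nu>0$, $L\ge1$ and a space $\mathcal P$ of polynomials of finite dimension $q\ge1$ with the following property. For each cube $Q$ of each level $j$, some bounded linear map $P_Q:\mathcal H\to\mathcal P$ satisfies
$$\sup_{x\in Q}|f(x)-P_Qf(x)|\le L2^{-j\nu}\|f\|\qquad\text{for all } f\in\mathcal H .$$

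The Matérn-$\nu$ kernel satisfies this assumption. Its RKHS is norm-equivalent to the Sobolev space $H^s$ with $s=\nu+d/2$ (Wendland, 2005, Ch. 10). Let $P_Q$ be the $L_2(Q)$-projection onto polynomials of degree less than $s$. On the unit cube, the Bramble–Hilbert lemma (Dupont & Scott, 1980) and the Sobolev embedding give $\|f-P_{\mathcal X}f\|_\infty\le C|f|_{H^s}$. Rescaling to $Q$ produces the factor $2^{-j(s-d/2)}=2^{-j\nu}$.

## 3. Main Results

We begin with the error separation for a drifting target. Let $g_1,\dots,g_M\in\mathcal H$ have increments $\Delta_1=g_1$ and $\Delta_s=g_s-g_{s-1}$.

**Lemma 3.1.** Let $b\in\mathbb N_M$ and $\mathcal I\subset\mathbb N_{b-1}$, and let $Y_i=\langle\mu_i,g_i\rangle+\xi_i$ for $i\in\mathcal I$. For $\mu\in\mathcal H$ and $\mathbf h\in\mathbb R^M$ supported on $\mathcal I$, define
$$r_s=\mu-\sum_{i\in\mathcal I,\ i\ge s}h_i\mu_i\quad(s\le b),\qquad r_s=0\quad(s>b). \tag{1}$$
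Then
$$\langle\mu,g_b\rangle-\sum_{i\in\mathcal I}h_iY_i=\sum_{s=1}^M\langle r_s,\Delta_s\rangle-\sum_{i\in\mathcal I}h_i\xi_i . \tag{2}$$

*Proof.* Substitute $g_i=\sum_{s\le i}\Delta_s$ and exchange the sums. ∎

Controlling the two terms of (2) by different arguments leads to our main result.

**Theorem 3.2 (Minimax regret).** Let $\beta=\min\{\frac13,\frac{\nu}{2\nu+d}\}$ and $1\le V\le T$.

**(a)** Under Assumptions 2.1 and 2.2, the policy of Section 3.3 satisfies
$$\mathbb E R_T\le C\Lambda^7\,T^{1-\beta}V^\beta .$$

**(b)** Let $k$ be the Matérn-$\nu$ kernel and let $e_t\sim\mathcal N(0,\sigma_e^2)$ with $\sigma_e>0$. For every policy, some sequence satisfying Assumption 2.1 has
$$\mathbb E R_T\ge c\,T^{1-\beta}V^\beta .$$

*Proof sketch.* For (a), we write each value $f(x)$ as a short sum of local differences, a bounded number per spatial scale. These involve only inputs that are still candidates for the maximum. One tracker per scale predicts the differences, and the predictions drive an elimination scheme. Lower bounds as in (b) are due to Cai & Scarlett (2025), and we include a proof only for completeness. See Appendices A.3 and A.4.

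Assumption 2.2 remains true when $\nu$ is decreased, and replacing $\nu$ by $\min\{\nu,d\}$ leaves $\beta$ unchanged. **For the construction and the proof of (a), we therefore assume $\nu\le d$.** Fix an integer $J\ge1$ and put $M=2^{Jd}$ and $C_1=(q+1)L$.

### 3.1. Local Differences

**Lemma 3.3.** For each finite nonempty $A\subset\mathcal X$ and $0\le j<J$, there is a nonempty list $\mathcal L_j(A)$ of at most $q2^{(j+1)d}$ signed measures, called stencils, with the following properties.

**(a)** Each $\mu\in\mathcal L_j(A)$ belongs to a cube $Q$ of level $j$. It is supported on $A\cap Q$ and satisfies $|\mu|_1\le q+1$.

**(b)** Each cube $Q$ of level $j$ has subspaces $\{0\}=E_0\subset E_1\subset\dots\subset\mathcal H$, independent of $A$, with $\dim E_i\le2q2^{id}$. Every stencil belonging to $Q$ satisfies
$$\operatorname{dist}(\mu,E_i)\le C_12^{-(j+i)\nu}\qquad\text{for all } i\ge0 .$$

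**(c)** For each $x\in A$ there are coefficients $c_\mu(x)\in[-1,1]$, at most $q$ of them nonzero per level, such that for all $f\in\mathcal H$,
$$\Big|f(x)-\sum_{j<J}\sum_{\mu\in\mathcal L_j(A)}c_\mu(x)\langle\mu,f\rangle\Big|\le C_12^{-J\nu}\|f\| .$$

*Proof sketch.* Interpolate polynomials at well-chosen points of $A$ in each cube, and take differences between consecutive levels. See Appendix A.1.

### 3.2. Tracking One Scale

A tracker has a level $j<J$ and a tolerance $\varepsilon>0$, and runs for $M$ steps. In step $b$ it receives a list $\mathcal L_j(A_b)$ and predicts $\langle\mu,g_b\rangle$ for every stencil in it. It then selects one stencil $\mu_b$ and observes the label $Y_b=\langle\mu_b,g_b\rangle+\xi_b$. Set
$$\kappa=(256\,q2^d\Lambda^3)^{-1/2},\qquad \gamma=\frac{\kappa}{C_1}\,2^{J\nu-(J-j)d},\qquad \chi=2\ln(6T^4). \tag{3}$$

The state consists of a set of stored steps, a vector $\mathbf u\in\mathbb R^M$, and pairs $(w_s,v_s)\in\mathcal H\times\mathbb R_{>0}$ for $s\in\mathbb N_M$. Initially nothing is stored, $\mathbf u=0$, $w_s=0$ and $v_s=1/M$. Step $b$ proceeds as follows.

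1. **Predict.** For each listed $\mu$, let $\mathcal I$ consist of the stored steps whose stencil belongs to the same cube as $\mu$. Put $\tau_s=v_s+\mathbf 1\{s\in\mathcal I\cup\{b\}\}$. With $r_s$ from (1), let $\mathbf h$ attain
$$\sigma_b^2(\mu)=\min_{\operatorname{supp}\mathbf h\subset\mathcal I}\Big\{\|\mathbf h\|_2^2+\gamma^2\sum_s\tau_s\|r_s\|^2\Big\}. \tag{4}$$
The prediction is
$$\hat Y_b(\mu)=\sum_{i\in\mathcal I}h_iY_i+\varepsilon\Big(\gamma\sum_sv_s\langle w_s,r_s\rangle+\mathbf u^\top\mathbf h\Big). \tag{5}$$

2. **Store.** If some listed stencil has $\sigma_b(\mu)>1$, select the first one, store step $b$, and set $\omega_b=0$.

3. **Check.** Otherwise select $\mu_b$ uniformly from the list. Let $\omega_b$ be the sign of $Y_b-\hat Y_b(\mu_b)$ if its absolute value exceeds $3\varepsilon$, and let $\omega_b=0$ if not. Using $\mathbf h$ and $r_s$ for $\mu_b$, *update*
$$\mathbf u\leftarrow\mathbf u+\omega_b\mathbf h,\qquad w_s\leftarrow w_s+\omega_b\gamma r_s\quad(s\in\mathbb N_M).$$
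Then *reset* every $s$ with $\|w_s\|\ge1$, by setting $w_s\leftarrow0$ and $v_s\leftarrow2v_s$.

The weights $\mathbf h$ are those of kernel ridge regression under a random-walk model with increment variances $\gamma^2\tau_s$, and (4) is the posterior variance. The second term of (5) corrects the error (2). Resets raise the variance at times where the model has proved too rigid.

Call step $b$ *unreliable* if it is stored, or if $|\hat Y_b(\mu)-\langle\mu,g_b\rangle|>4\varepsilon$ for some listed $\mu$.

**Proposition 3.4.** Let $M\le T$, let the $g_b$ and $A_b$ be deterministic, and put $W=\sum_{s=1}^M\|\Delta_s\|$. Suppose that each step has a random seed for the selection, independent of all earlier steps. Suppose also that, given all seeds and $\xi_1,\dots,\xi_{b-1}$, the variable $\xi_b$ is sub-Gaussian with proxy $\varepsilon^2/\chi$. Then the expected number of unreliable steps is at most
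$$C\Lambda^{5/2}\,M2^{-J\nu}\,\frac W\varepsilon+\frac{2q}T .$$

*Proof sketch.* The weights depend on the noise only through the signs $\omega_b$, so a union bound over sign sequences controls the noise term. A potential argument then bounds the number of updates and $\sum_sv_s$ by $C\Lambda W/(\gamma\varepsilon)$. Each cube stores at most $\sum_sv_s$ steps. A wrong prediction is checked with probability of order $2^{-jd}$, and $2^{jd}/\gamma$ does not depend on $j$. See Appendix A.2.

### 3.3. The Policy

Choose a finite set $\mathcal X_0\subset\mathcal X$ such that each $x\in\mathcal X$ has some $x'\in\mathcal X_0$ with $\|k(\cdot,x)-k(\cdot,x')\|\le1/T$. For *layers* $\ell=1,\dots,\bar\ell$, where $\bar\ell=\lceil J\nu\rceil$, set
$$\varepsilon_\ell=2^{-\ell},\qquad n_\ell=4^\ell\big\lceil(q+1)^2(B^2+\sigma_e^2)\chi\big\rceil .$$

A *step* has $n=J\sum_\ell n_\ell$ rounds. It contains one slot of $n_\ell$ rounds for each pair $(\ell,j)$, in a fixed order. An *epoch* has $M$ steps, hence $N=Mn$ rounds. Let $J\ge1$ be the largest integer with $N\le T/V$. If there is none, play arbitrarily.

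Each epoch starts a new tracker of level $j$ and tolerance $\varepsilon_\ell$ for every pair $(\ell,j)$. At the beginning of a step, put $A^1=\mathcal X_0$. For $\ell=1,\dots,\bar\ell$, give $\mathcal L_j(A^\ell)$ to tracker $(\ell,j)$ and use the predictions to form
$$\hat f^\ell(x)=\sum_{j<J}\sum_{\mu\in\mathcal L_j(A^\ell)}c_\mu(x)\hat Y(\mu),$$
$$A^{\ell+1}=\Big\{x\in A^\ell:\ \hat f^\ell(x)\ge\max_{A^\ell}\hat f^\ell-10qJ\varepsilon_\ell\Big\}. \tag{6}$$

Suppose that tracker $(\ell,j)$ selects $\mu=\sum_xa_x\delta_x$. In each round of its slot, independently play $x$ with probability $|a_x|/|\mu|_1$. The label is the slot average of $|\mu|_1\operatorname{sign}(a_{x_t})\,y_t$. If $\mu$ is the zero measure, play any point of $A^\ell$ and return the label $0$.

### 3.4. Remarks

For $\nu\ge d$, the rate is $T^{2/3}V^{1/3}$, as for a drifting bandit with two arms (Besbes et al., 2014). For $\nu\le d$, it is the cost of solving $V$ stationary problems of length $T/V$ (Scarlett et al., 2017). In that case, a constant drift budget costs only logarithmic factors over no drift at all.

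The policy needs an upper bound $V$, but no information on when the drift occurs. We do not address adaptation to an unknown budget, or vanishing budgets $V=o(1)$ when $\nu>d$. The power of $\Lambda$ is not optimized.

## 4. Discussion and Related Work

**Time-varying bandits.** Restarts, sliding windows and discounting were analyzed by Zhou & Shroff (2021) and Deng et al. (2022). Hong et al. (2023) obtained regret $\tilde O(\Gamma_T^{1/3}V^{1/3}T^{2/3})$ without knowing $V$, where $\Gamma_T$ is the maximum information gain. Their bound and that of Iwazaki & Takeno (2025) hold for variation in the supremum norm. By the lower bounds for that model, the rate of Theorem 3.2 cannot be attained under that weaker assumption.

Bayesian drift models (Bogunovic et al., 2016; Mandl & Kekkonen, 2026) prescribe the law of the increments. Recent bounds for adversarial kernel bandits (Iwazaki, 2026; Zhang et al., 2026) compete with a single fixed input.

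**Separation of errors.** Lemma 3.1 is a time-varying version of the decomposition of Teutsch et al. (2026). The corresponding split of the posterior variance also appears in Vakili et al. (2021). Both works take the inputs to be independent of the noise.

The direct treatment of the noise is essential in our proof. Using Cauchy–Schwarz in place of (7) below would add a term proportional, up to logarithms, to the number of stored labels to the bound on updates. That number can exceed the permitted number of updates by a factor of order $2^{jd}$.

**Other ingredients.** The stencils resemble the multiscale bases of Tausch & White (2003) and the samplets of Harbrecht & Multerer (2022). We build them from barycentric spanners (Awerbuch & Kleinberg, 2008). For local smoothness in stationary kernel bandits, see Lee & Javidi (2025). Independent layers come from Auer (2002) and Valko et al. (2013).

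Trading requests for labels against mistakes goes back to Sayedi et al. (2010). The update is a perceptron step (Novikoff, 1962), with restarts and doubled step sizes in the spirit of Streeter & McMahan (2012). Counting sign sequences is a compression argument (Littlestone & Warmuth, 1986).

## 5. Comparison of Exponents

Table 1 lists the exponent of $T$ for Matérn kernels and constant $V$. The entries are evaluations of the bounds, and we report no simulations. The improvement is polynomial for every $\nu$ and $d$.

**Table 1.** Regret exponents under RKHS-norm drift.

| $(\nu,d)$ | Hong et al. (2023) | Iwazaki & Takeno (2025) | Theorem 3.2 (optimal) |
|---|---|---|---|
| $(1/2,1)$ | $5/6$ | $4/5$ | $3/4$ |
| $(3/2,2)$ | $4/5$ | $10/13$ | $7/10$ |
| $(5/2,2)$ | $16/21$ | $14/19$ | $2/3$ |
| $(5/2,3)$ | $19/24$ | $16/21$ | $11/16$ |
| $\nu=d$ | $7/9$ | $3/4$ | $2/3$ |

## 6. Conclusions

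We have determined the minimax dynamic regret of Matérn kernel bandits, up to logarithmic factors, for every known RKHS-norm budget $V\in[1,T]$. The existing lower bounds are tight, and drift in the RKHS norm is strictly easier than drift in the supremum norm. The gain comes from tracking each spatial scale at its own speed and treating drift and noise separately.

## A. Proofs

### A.1. Proof of Lemma 3.3

Let $\mathbf p(x)\in\mathbb R^q$ collect the values at $x$ of a basis of $\mathcal P$. Consider a cube $Q$ of level at least one that meets $A$. Choose $S_Q\subset A\cap Q$ so that $(\mathbf p(z))_{z\in S_Q}$ is a basis of $\operatorname{span}\mathbf p(A\cap Q)$ of maximal volume. By Cramer's rule, each $x\in A\cap Q$ has a unique expansion
$$\mathbf p(x)=\sum_{z\in S_Q}c_{Q,z}(x)\,\mathbf p(z),\qquad |c_{Q,z}(x)|\le1 .$$
Put $\lambda_{Q,x}=\sum_{z\in S_Q}c_{Q,z}(x)\delta_z$. For the cube of level zero, put $\lambda_{\mathcal X,x}=0$.

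The stencils belonging to a cube $Q$ of level $j$ are the measures $\delta_z-\lambda_{Q,z}$, where $z\in S_{Q'}$ and $Q'$ is a child of $Q$ that meets $A$. This gives the size of the list and property (a).

**(b)** For $j\ge1$, the measure $\delta_x-\lambda_{Q,x}$ annihilates $\mathcal P$. Applying it to $f-P_Qf$ shows
$$\|\delta_x-\lambda_{Q,x}\|\le C_12^{-j\nu}\qquad(x\in A\cap Q).$$
For $j=0$ the same bound follows from $k(x,x)\le1$. This is the case $i=0$.

For $i\ge1$, let $E_i$ be the orthogonal complement of $\bigcap_{Q''}\ker P_{Q''}$, where $Q''$ ranges over the subcubes of $Q$ of levels $j+1,\dots,j+i$. These spaces are nested, and there are at most $2\cdot2^{id}$ such subcubes. If $f\perp E_i$, then $\sup_Q|f|\le L2^{-(j+i)\nu}\|f\|$. Together with (a), this gives the distance bound.

**(c)** Let $Q'$ be a child of $Q$ and $x\in A\cap Q'$. We claim that
$$\sum_{z\in S_{Q'}}c_{Q',z}(x)\lambda_{Q,z}=\lambda_{Q,x}.$$
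At level zero both sides vanish. At other levels, both are supported on $S_Q$ and integrate $\mathbf p$ to $\mathbf p(x)$, so they agree by uniqueness. Hence
$$\lambda_{Q',x}-\lambda_{Q,x}=\sum_{z\in S_{Q'}}c_{Q',z}(x)\,(\delta_z-\lambda_{Q,z}).$$
Summing along the cubes that contain $x$ yields $\lambda_{Q_J,x}$, where $Q_J$ is the one of level $J$. The bound on $\|\delta_x-\lambda_{Q_J,x}\|$ above finishes the proof. ∎

### A.2. Proof of Proposition 3.4

Put
$$\theta_s=\frac{\Delta_s}{\gamma\varepsilon},\qquad U=\sum_s\|\theta_s\|=\frac W{\gamma\varepsilon},\qquad I=J-j,\qquad\alpha=\kappa2^{-I(d-\nu)} .$$
By (3) and Lemma 3.3(b), every listed stencil satisfies $\operatorname{dist}(\gamma\mu,E_i)\le\alpha2^{-i\nu}$. In particular, $\gamma\|\mu\|\le\alpha\le\kappa$.

Let $K$ be the number of steps with $\omega_b\ne0$, and let $\Theta\ge1$ be the final value of $\sum_sv_s$. Write $\boldsymbol\xi=(\xi_1,\dots,\xi_M)$. We need three lemmas.

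**Lemma A.1 (Noise).** With probability at least $1-T^{-3}$, we have $\max_b|\xi_b|\le\varepsilon$, and the final vector $\mathbf u$ satisfies
$$\|\mathbf u\|_2^2+\frac2\varepsilon\,\mathbf u^\top\boldsymbol\xi\ge-K . \tag{7}$$

*Proof.* Condition on all seeds. Labels enter the selection of stencils, the stored set, the weights $\mathbf h$ and the variables $\mathbf u,w_s,v_s$ only through the signs $\omega_b$. Prescribing a sequence $\boldsymbol\omega\in\{-1,0,1\}^M$ for use in the check steps therefore determines a deterministic final vector $\mathbf u(\boldsymbol\omega)$.

For each deterministic $\mathbf a\in\mathbb R^M$, iterated conditioning gives
$$\mathbb E\exp\Big(-\frac\chi\varepsilon\mathbf a^\top\boldsymbol\xi-\frac\chi2\|\mathbf a\|_2^2\Big)\le1 .$$
By Markov's inequality, the event $\|\mathbf a\|_2^2+2\mathbf a^\top\boldsymbol\xi/\varepsilon<-m$ has probability at most $e^{-\chi m/2}$.

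Apply this with $\mathbf a=\mathbf u(\boldsymbol\omega)$ to each of the at most $(2M)^m$ sequences with $m\ge1$ nonzero entries. The total probability is at most
$$\sum_{m\ge1}(2Me^{-\chi/2})^m\le4Me^{-\chi/2}.$$
Outside these events, (7) holds for the realized sequence. This includes $K=0$, where $\mathbf u=0$.

Finally, $\mathbb P[\max_b|\xi_b|>\varepsilon]\le2Me^{-\chi/2}$, and $6Me^{-\chi/2}\le T^{-3}$. ∎

Denote the event of Lemma A.1 by $\mathcal E$.

**Lemma A.2 (Updates).** If $1\le U\le M$, then $\Theta+4K\le46U\Lambda$ on $\mathcal E$.

*Proof.* Fix an outcome in $\mathcal E$ and consider the potential
$$\Phi=\sum_s\Big(v_s+v_s\|w_s\|^2-2\langle w_s,\theta_s\rangle\Big)+\|\mathbf u\|_2^2+\frac2\varepsilon\mathbf u^\top\boldsymbol\xi .$$
Its initial value is $1$.

*Effect of an update.* By (2) and (5), the normalized error $D=(\langle\mu_b,g_b\rangle-\hat Y_b(\mu_b))/\varepsilon$ equals
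$$D=\sum_s\langle\theta_s-v_sw_s,\gamma r_s\rangle-(\boldsymbol\xi/\varepsilon+\mathbf u)^\top\mathbf h .$$
If $\omega_b\ne0$, then $\omega_bD>2$, because $|\xi_b|\le\varepsilon$. In a check step $\sigma_b(\mu_b)\le1$, so the update changes $\Phi$ by
$$-2\omega_bD+\gamma^2\sum_sv_s\|r_s\|^2+\|\mathbf h\|_2^2\le-4+\sigma_b^2(\mu_b)\le-3 .$$

*Effect of a reset.* For $s\le b$ we have $r_s=r_{s'}$, where $s'$ is the smallest element of $\mathcal I\cup\{b\}$ with $s'\ge s$. Since $\tau_{s'}\ge1$, equation (4) gives $\gamma\|r_s\|\le1$. Thus $1\le\|w_s\|\le2$ just before a reset of $s$. The reset changes $\Phi$ by
$$v_s-v_s\|w_s\|^2+2\langle w_s,\theta_s\rangle\le4\|\theta_s\| .$$
Each index is reset at most $\log_2(M\Theta)$ times, since $v_s$ starts at $1/M$ and ends at most at $\Theta$.

*Final value.* At the end all $\|w_s\|<1$, so (7) gives $\Phi\ge\Theta-2U-K$. Combining the three estimates,
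$$\Theta+2K\le1+2U+4U\log_2(M\Theta).$$
Since $\log_2x\le x$, we have $\log_2(M\Theta)\le\log_2(8MU)+\Theta/(8U)$. Therefore
$$\Theta/2+2K\le U(15+8\log_2M)\le23U\Lambda .$$
This is the claim. ∎

**Lemma A.3 (Stored steps).** For every outcome, at most $2^{jd}\Theta$ steps are stored.

*Proof.* If $\Theta>2^{Id}$, the bound exceeds $M$. Otherwise put $m=\lceil\Theta\rceil\le2^{Id}$. It suffices to show that no cube stores $m$ steps. Suppose that a cube $Q$ does, and let $t_1<\dots<t_m$ be the first $m$ of them.

Let $\bar\tau_s$ be the final value of $v_s$, plus one if $s\in\{t_1,\dots,t_m\}$. For $a\in\mathbb N_m$, define
$$\vartheta_a=\sum_{s\le t_a}\bar\tau_s\le2m,\qquad \psi_a=\mathbf 1_{[0,\vartheta_a]}\cdot\gamma\mu_{t_a}\in L_2([0,2m];\mathcal H).$$
Let $\mathbf G$ be the Gram matrix of $\psi_1,\dots,\psi_m$. We derive contradictory bounds on $\det(\mathbf I_m+\mathbf G)$.

*Lower bound.* For any weights in step $t_a$, with $r_s$ from (1),
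$$\Big\|\psi_a-\sum_{a'<a}h_{t_{a'}}\psi_{a'}\Big\|^2=\gamma^2\sum_s\bar\tau_s\|r_s\|^2 .$$
The $v_s$ never decrease, so $\bar\tau_s$ dominates the value $\tau_s$ used in that step. Taking successive Schur complements and using $\sigma_{t_a}(\mu_{t_a})>1$, we get
$$\det(\mathbf I_m+\mathbf G)=\prod_{a=1}^m\Big(1+\min_{\mathbf h}\Big\{\|\mathbf h\|_2^2+\Big\|\psi_a-\sum_{a'<a}h_{t_{a'}}\psi_{a'}\Big\|^2\Big\}\Big)>2^m. \tag{8}$$

*Upper bound.* For $0\le i<I$, let $F_i=E_{i+1}\ominus E_i$ and $\rho_i=4^{i\nu}/(8I\alpha^2)$. Let $F$ be spanned by the functions $\mathbf 1_{[0,l\rho_i]}\cdot\phi$ with $0\le i<I$, $\phi\in F_i$ and integers $1\le l\le2m/\rho_i$.

The component of $\gamma\mu_{t_a}$ in $F_i$ has norm at most $\alpha2^{-i\nu}$. Its component orthogonal to $E_I$ has norm at most $\alpha2^{-I\nu}=\kappa2^{-Id}$. In the component in $F_i$, round $\vartheta_a$ down to a multiple of $\rho_i$, and discard the component orthogonal to $E_I$. By orthogonality,
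$$\operatorname{dist}(\psi_a,F)^2\le\sum_{i<I}\rho_i\alpha^24^{-i\nu}+2m\kappa^24^{-Id}\le\frac18+\frac18=\frac14 .$$

For $i<I$ we have $\alpha^22^{i(d-2\nu)}\le\alpha^24^{I(d-\nu)}=\kappa^2$, because $\nu\le d$. Using also $I\le\Lambda$,
$$\dim F\le\sum_{i<I}2q2^{(i+1)d}\cdot16mI\alpha^24^{-i\nu}\le32q2^dI^2\kappa^2m\le\frac m{8\Lambda}.$$

The eigenvalues of $\mathbf G$ beyond the largest $\dim F$ sum to at most $\sum_a\operatorname{dist}(\psi_a,F)^2\le m/4$. Every eigenvalue is at most $\operatorname{tr}\mathbf G\le2m^2\kappa^2\le T^2$. Hence
$$\ln\det(\mathbf I_m+\mathbf G)\le\frac m{8\Lambda}\ln(1+T^2)+\frac m4\le\frac m2 .$$
Since $\ln2>1/2$, this contradicts (8). ∎

**Proof of Proposition 3.4.** By (3),
$$2^{jd}U=\frac{C_1}{\kappa}\,M2^{-J\nu}\,\frac W\varepsilon .$$
It therefore suffices to prove the bound $C\Lambda2^{jd}U+2q/T$. This is trivial if $U>M$.

Suppose that $U<1$ and that $\mathcal E$ holds. In the initial state, every listed stencil satisfies
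$$\sigma_b^2(\mu)\le2\kappa^2\le1,\qquad \hat Y_b(\mu)=0,\qquad |\langle\mu,g_b\rangle|\le\|\mu\|W\le\kappa U\varepsilon\le\varepsilon .$$
The step is thus reliable, and $|Y_b|\le2\varepsilon$ causes no update. By induction, all steps are reliable on $\mathcal E$. The expected number of unreliable steps is at most $MT^{-3}$.

Now let $1\le U\le M$. Let $K'$ count the check steps in which the selected stencil has prediction error above $4\varepsilon$. In an unreliable check step, such a stencil is selected with conditional probability at least $1/(q2^{(j+1)d})$. The expected number of unreliable check steps is therefore at most $q2^{(j+1)d}\,\mathbb EK'$.

On $\mathcal E$ we have $K'\le K$, and always $K'\le M$. By Lemmas A.1–A.3, the expected number of all unreliable steps is at most
$$46\cdot2^{jd}U\Lambda+12q2^{(j+1)d}U\Lambda+(M+qM^2)T^{-3}.$$
The last term is at most $2q/T$. ∎

### A.3. Proof of Theorem 3.2(a)

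If no admissible $J$ exists, then $T/V\le C\Lambda$, and $R_T\le2BT$ proves the claim. Otherwise $M\le N\le T$ and $J,\bar\ell\le\Lambda$. Complete the last epoch by setting $f_t=f_T$ for $t>T$. Fix an epoch, and let $V'$ be the variation of $f_t$ within it.

**Step 1: Proposition 3.4 applies to each tracker.** For tracker $(\ell,j)$, let $g_b$ be the average of $f_t$ over its slot in step $b$. Consecutive slots are translates by $n$ rounds, so the triangle inequality gives $W\le B+V'$.

Generate all randomness from independent variables attached to the slots: observation noise, sampling variables and seeds. The slots occupy fixed rounds, and no layer uses data from a later layer. The sets $A^\ell$ of all steps are thus determined by the variables of layers $1,\dots,\ell-1$. Condition on these variables. The lists of tracker $(\ell,j)$ become deterministic, and the law of its own variables is unchanged.

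Given the selected stencil $\mu$, the variables $|\mu|_1\operatorname{sign}(a_{x_t})y_t$ in the slot are independent with means $\langle\mu,f_t\rangle$. By Hoeffding's lemma, their centered versions are sub-Gaussian with proxy $(q+1)^2(B^2+\sigma_e^2)$. The label therefore has mean $\langle\mu,g_b\rangle$ and noise proxy at most $\varepsilon_\ell^2/\chi$.

Let $Z_{\ell,j}$ be the number of unreliable steps of this tracker. Since $M2^{-J\nu}\ge1$, Proposition 3.4 yields
$$\varepsilon_\ell\,\mathbb EZ_{\ell,j}\le C\Lambda^{5/2}M2^{-J\nu}(1+V'). \tag{9}$$

**Step 2: Regret of one step.** Let $V_b$ be the variation within step $b$, and put $\zeta_b=(q+1)V_b+C_1B2^{-J\nu}$. If the step is reliable for all trackers of layer $\ell$, Lemma 3.3(a) and (c) give
$$|\hat f^\ell(x)-f_t(x)|\le qJ(4\varepsilon_\ell+\zeta_b)$$
for all $x\in A^\ell$ and all rounds $t$ of the step.

Let $\ell^*$ be the first layer that has an unreliable tracker or satisfies $\varepsilon_\ell<\zeta_b$. Set $\ell^*=\bar\ell$ if there is none. For $\ell<\ell^*$ the error above is at most $5qJ\varepsilon_\ell$. By (6) and induction, $A^{\ell+1}$ then contains the maximizers of $f_t$ on $\mathcal X_0$, and all its points are within $20qJ\varepsilon_\ell$ of that maximum.

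Points of $A^1$ are within $2B$ of the maximum, and the sets are nested. Hence every point of any $A^\ell$ has regret at most $CJ(\varepsilon_\ell+\varepsilon_{\ell^*})+B/T$.

Layer $\ell$ plays only points of $A^\ell$, and $J\sum_\ell n_\ell\varepsilon_\ell\le2n\varepsilon_{\bar\ell}$. By the definition of $\ell^*$, the regret of the step is at most
$$CJn\Big(\varepsilon_{\bar\ell}+\zeta_b+\sum_{\ell,j}\varepsilon_\ell\,\mathbf 1\{b\text{ is unreliable for }(\ell,j)\}\Big)+\frac{nB}T .$$

**Step 3: Summation.** We have $\varepsilon_{\bar\ell}\le2^{-J\nu}$ and $\sum_bV_b\le V'\le M2^{-J\nu}V'$. With (9), the expected regret of the epoch is at most
$$C\Lambda^{11/2}N2^{-J\nu}(1+V').$$
Summed over all epochs, $N(1+V')$ is at most $T+N+NV\le3T$.

Maximality of $J$ gives $T/V\le C\Lambda^22^{J(d+2\nu)}$, so $2^{-J\nu}\le C(\Lambda^2V/T)^\beta$. Since $\beta\le1/3$, we conclude that $\mathbb ER_T\le C\Lambda^7T^{1-\beta}V^\beta$. ∎

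### A.4. Proof of Theorem 3.2(b)

Fix a smooth function $\varphi\ge0$ with compact support in $(0,1)^d$ and maximum $1$. For an integer $m\ge2$, divide $\mathcal X$ into $m^d$ equal cubes, and let $\varphi_i$ be $\varphi$ rescaled to the $i$-th cube. Norm equivalence with $H^{\nu+d/2}$ gives $\|\varphi_i\|\le C_0m^\nu$.

For $0<a\le\sigma_e/2$, divide time into periods of length
$$N_0=\Big\lfloor\frac{\sigma_e^2m^d}{4a^2}\Big\rfloor\ge\frac{\sigma_e^2m^d}{8a^2}.$$
In each period, draw $i$ uniformly and independently, and let $f_t=a\varphi_i$. Assumption 2.1 holds if
$$C_0am^\nu\le B,\qquad 16C_0a^3m^{\nu-d}T/\sigma_e^2\le V. \tag{10}$$

Consider a period of length $N'\le N_0$, and condition on the earlier periods. Let $N_i$ count the plays in cube $i$. Write $\mathbb P_i$ and $\mathbb P_0$ for the laws under $a\varphi_i$ and under the zero function. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le a^2\,\mathbb E_0N_i/(2\sigma_e^2)$. By the inequalities of Pinsker and Jensen,
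$$\frac1{m^d}\sum_i\mathbb E_iN_i\le\frac{N'}{m^d}+N'\sqrt{\frac{a^2N'}{4\sigma_e^2m^d}}\le\frac34N' .$$
Each play outside cube $i$ has regret $a$. The average regret is thus at least $aT/4$, and some fixed sequence attains at least this value.

For a sufficiently small constant $c$, each of the following choices satisfies (10) and $a\le\sigma_e/2$:

- $m=2$ and $a=c(V/T)^{1/3}$;
- $m=\lceil2(T/V)^{1/(2\nu+d)}\rceil$ and $a=cm^{-\nu}$.

The larger of the two resulting bounds is of order $T^{1-\beta}V^\beta$. ∎
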